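# Guided Logic Sampling for Rare Evidence in Belief Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

Stochastic simulation is a standard way to estimate posterior probabilities in belief networks, but it deteriorates when the evidence is improbable. Chavez and Cooper [4] showed that logic sampling converges after a number of trials proportional to $1/p'$, where $p'$ is an a priori lower bound on the probability $p$ of the evidence. We describe a guided form of logic sampling whose total running time is $(1/p')^{\gamma}$ times a polynomial, for every fixed $\gamma>0$. When the tables of the unobserved nodes are bounded away from zero, $p$ replaces $p'$. The network may have any depth, treewidth, and out-degree. We require bounded in-degree and domains, and that information decay along the network's paths. For nodes with $d$ parents and relative-entropy contraction coefficient $\eta$, the last condition is $d\eta<1$. This threshold is sharp unless circuit satisfiability can be decided in time subexponential in the number of inputs.

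## 1.0 Introduction

Probabilistic inference asks for the posterior distribution of each node of a belief network, given a set $F$ of findings. The problem is NP-hard [5], even when approximate answers suffice [6]. An analysis must therefore identify the parameters that govern the cost. For simulation methods, the main parameter is $p=P(F)$, which usually falls exponentially with the number of findings.

Henrion's logic sampling [12] simulates the network and discards the trials that contradict $F$. Chavez and Cooper [4] compute bounds $p'\le p\le p''$ from the tables. Their main theorem prescribes on the order of $1/(p'\alpha^2(1-\omega))$ trials for error $\alpha$ and confidence $\omega$. Likelihood weighting [10, 20], with the bounded-variance analysis of Dagum and Luby [7], needs on the order of $(p''/p)\alpha^{-2}\ln(2/(1-\omega))$ trials. Polynomial time is possible for certain sparse two-level networks [18]. For evidence given by a 2-CNF formula on fair bits, Cardinal, Nummenpalo, and Welzl [3] lower the factor $1/p$ to $p^{-0.617}$.

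Exact methods depend on other parameters. Triangulation [16] is exponential in the treewidth. Gaspers [11], extending the 2026 refutations of the Exponential Time Hypothesis by OpenAI and Anthropic, evaluates any sum of products of small tables in time subexponential in the number of tables. His algorithm must process every ancestor of the findings, however. In a deep network, the number of ancestors can exceed $\ln(1/p)$ by an arbitrary factor.

We give a randomized approximation scheme, *guided logic sampling*, that makes the exponent of $1/p'$ arbitrarily small without bounding the number of ancestors. The main new step is a locality lemma. It shows that, below the information-percolation threshold of Evans and Schulman [9], the logarithm of the probability of an arbitrarily rare event is nearly determined by a few generations of ancestors. We use this lemma to compute coarse probability estimates, which tell the simulation which partial trials to copy and which to discard.

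## 2.0 Methods and Procedures

Consider a network with rational tables and description length $s$. Each node has at most $q$ values and at most $d$ parents, and $p>0$. We seek estimates $\hat Y$ of the posterior marginal probabilities $\mu$ such that

$$P\big(|\hat Y-\mu|\le\alpha\ \text{ for every marginal }\mu\big)\ge\omega, \tag{1}$$

where $0<\alpha,\omega<1$.

Let $l_j$ and $u_j$ be the least and greatest probabilities of finding $j$, over the instantiations of its parents. As in [4], put $p'=\prod_j l_j$ and $p''=\prod_j u_j$. List the unobserved, or *hidden*, nodes as $X_1,\dots,X_n$ in graphical order. Substituting the observed values into their tables gives a network $Q$ on the hidden nodes, with tables $K_v$ and parent sets $\mathrm{pa}(v)$. Define

$$\varphi(x)=\prod_{j\in F}\frac{P(\text{finding }j\mid\text{its parents})}{u_j}\in[0,1],\qquad Z=E_Q\varphi=\frac{p}{p''}. \tag{2}$$

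The posterior distribution is $Q\varphi/Z$.

Fix $0<\lambda\le1/2$. A hidden node is *noisy* if every entry of its table is at least $\lambda$. Let $D$ denote relative entropy, with natural logarithms. The *contraction coefficient* $\eta_v\le1$ of a noisy node is the least number such that

$$D(\nu K_v\|\nu'K_v)\le\eta_v\,D(\nu\|\nu')$$

for all distributions $\nu,\nu'$ on the instantiations of $\mathrm{pa}(v)$. The other hidden nodes may have arbitrary tables, and for them we put $\eta_v=1$. The *effective ancestry* of $v$ is defined by

$$\chi_v=1+\eta_v\sum_{u\in\mathrm{pa}(v)}\chi_u. \tag{3}$$

We assume that $\chi_v\le\chi$ for every hidden node. Two families illustrate this assumption.

- Networks of bounded depth satisfy it with arbitrary tables.
- Networks of any depth satisfy it, with $\chi=1/(1-d_0\eta)$, if every hidden node is noisy, has at most $d_0$ hidden parents, and has $\eta_v\le\eta<1/d_0$.

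The table of a noisy binary node factors through a binary symmetric channel with error $\lambda$, so its coefficient is at most $(1-2\lambda)^2$ [1]. For example, if all hidden nodes are binary, with at most two parents and entries in $[0.15,0.85]$, then we may take $\chi=50$. The tables of the findings are unrestricted throughout.

Let $F_0$ be the set of findings that have a hidden parent that is not noisy. We measure the evidence by

$$B=\ln\frac{p''}{p}+w,\qquad w=\sum_{j\in F_0}\Big(1-\frac{l_j}{u_j}\Big). \tag{4}$$

Each of the two terms of $B$ is at most $\ln(p''/p')$. If all hidden nodes are noisy, then $w=0$.

Constants below depend only on $q,d,\lambda,\chi$ and on the tolerance $\varepsilon$ or $\gamma$. The constant $C$ may change from line to line. For a positive integer $t$, to be chosen later, write

$$[z]=\max(z,2^{-t}).$$

We use one recent result.

**FACT** (Gaspers [11, Theorem 1]). Consider the sum, over all instantiations of finitely many variables, of a product of tables with entries in a commutative ring. The *width* of a table is the binary logarithm of its number of entries. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the sum can be computed with $C_\varepsilon^{\,b}\,2^{\varepsilon W}$ operations, apart from reading the input. Here $b$ is the largest width and $W$ is the total width.

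For nonnegative rational tables, we clear denominators and work modulo a power of two that exceeds the answer. Each operation then takes polynomial time.

Our first task is to show that distant ancestors can be ignored. The next lemma adapts the peeling argument of [9] and of Polyanskiy and Wu [19, Theorem 5]. In that argument, two distributions pass through the same tables. Conditioning on evidence can alter every table, so we add a charge for each alteration.

Let $Q'$ be a second network on the graph of $Q$, and let $\pi$ be any distribution with $D(\pi\|Q)<\infty$. Write $\pi_S$ for its marginal on a set $S$ of nodes. Put

$$c_v=E_\pi D\big(\pi(X_v\mid X_1,\dots,X_{v-1})\,\big\|\,K_v(\cdot\mid X_{\mathrm{pa}(v)})\big),\qquad \Delta(S)=D(\pi_S\|Q'_S).$$

The chain rule gives $\sum_vc_v=D(\pi\|Q)$. Also put $\bar\eta_v=\min(1,(1+1/\chi)\eta_v)$ and $C_0=1+\chi/\lambda^2$.

**LEMMA 1.**

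Let $v$ be the last node of $S$. Let $S^-=S\setminus\{v\}$ and $S^+=S^-\cup\mathrm{pa}(v)$.

(a) If $v$ has the same table in $Q$ and $Q'$, then $\Delta(S)\le\Delta(S^+)+c_v$.

(b) If, in addition, $v$ is noisy, then $\Delta(S)\le(1-\bar\eta_v)\Delta(S^-)+\bar\eta_v\Delta(S^+)+C_0c_v$.

(c) If $v$ is noisy in $Q'$, then $\Delta(S)\le\Delta(S^-)+\ln(1/\lambda)$.

**Proof.** For (a), we have $\Delta(S)\le\Delta(S^+\cup\{v\})$. Under $Q'$, the law of $X_v$ given $X_{S^+}$ is the appropriate row of $K_v$. The chain rule and the convexity of $D$ therefore give $\Delta(S^+\cup\{v\})\le\Delta(S^+)+c_v$.

For (c), the law of $X_v$ given $X_{S^-}$ under $Q'$ is a mixture of rows of its table. Its entries are at least $\lambda$, and the chain rule gives the claim.

For (b), we may assume that $\Delta(S^-)<\infty$ and, by (a), that $\bar\eta_v<1$. Condition on $X_{S^-}=z$. Let $\nu$ and $\nu'$ be the resulting laws of the parents of $v$ under $\pi$ and $Q'$, and let $\sigma$ be the resulting law of $X_v$ under $\pi$. Put $\xi=\nu K_v$ and $\xi'=\nu'K_v$. With $z$ drawn from $\pi$, the chain rule, convexity, and contraction give

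$$E D(\sigma\|\xi')=\Delta(S)-\Delta(S^-),\qquad E D(\sigma\|\xi)\le c_v,\qquad E D(\xi\|\xi')\le\eta_v\big(\Delta(S^+)-\Delta(S^-)\big).$$

We also have the identity

$$D(\sigma\|\xi')=D(\sigma\|\xi)+D(\xi\|\xi')+\sum_i(\sigma_i-\xi_i)\ln(\xi_i/\xi'_i).$$

The entries of $\xi$ and $\xi'$ are at least $\lambda$. By Pinsker's inequality, the last sum is therefore at most

$$\frac{\|\sigma-\xi\|_1\|\xi-\xi'\|_1}{\lambda}\le\frac2\lambda\sqrt{D(\sigma\|\xi)D(\xi\|\xi')}\le\frac{\chi}{\lambda^2}D(\sigma\|\xi)+\frac1\chi D(\xi\|\xi').$$

Averaging over $z$ proves (b). Q.E.D.

Now fix a set $T$ of hidden nodes. Let $r(v)$ be the least number of noisy nodes, not counting $v$, on a directed path from $v$ to $T$. Thus $r=0$ on $T$, and $r=\infty$ where there is no path. A parent $u$ of $v$ has $r(u)\le r(v)+1$, and has $r(u)\le r(v)$ if $v$ is not noisy.

By (3), a path contains at most $\chi$ consecutive nodes that are not noisy. Hence the set $U_a=\{v:r(v)\le a\}$ satisfies

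$$|U_a|\le N_a|T|,\qquad N_a=(d+1)^{(a+1)(\chi+1)}. \tag{5}$$

The *truncation at depth $h$* is the network $Q'$ obtained by giving uniform rows to every noisy node with $r(v)=h$. Those nodes remain noisy. Every other node of $U_h$ has all its parents in $U_h$, so $Q'_T$ can be computed from the tables of $U_h$ alone.

**LEMMA 2 (locality).**

For every $\varepsilon>0$ there is a constant $h$ with the following property. For every $T$ and every function $\psi(x_T)\in[0,1]$, the truncation $Q'$ at depth $h$ satisfies

$$\big|\ln[E_Q\psi]-\ln[E_{Q'}\psi]\big|\le\varepsilon(t+|T|). \tag{6}$$

**Proof.** Equation (3) gives $\eta_v\sum_{u\in\mathrm{pa}(v)}\chi_u\le(1-1/\chi)\chi_v$. Iterating, and using $\chi_u\ge1$, we obtain for every node $v$

$$\sum_{v_0\to\cdots\to v_j=v}\bar\eta_{v_1}\cdots\bar\eta_{v_j}\le\chi(1-\chi^{-2})^j. \tag{7}$$

Let $I=\lceil C_0/\varepsilon\rceil$. Choose integers $0=a_0<a_1<\dots<a_I=h$ successively, so that

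$$N_{a_i}\,\chi^3(1-\chi^{-2})^{a_{i+1}-a_i}\ln(1/\lambda)\le\varepsilon. \tag{8}$$

Put $L=-\ln E_Q\psi$ and $L'=-\ln E_{Q'}\psi$. Suppose that $L<\infty$, and let $\pi$ be proportional to $Q\psi$. Then

$$L=\sum_vc_v+E_\pi\ln(1/\psi),$$

and every term is nonnegative. Consequently, some pair $(a,b)=(a_i,a_{i+1})$ satisfies

$$\sum_{a\le r(v)<b}c_v\le\varepsilon L/C_0.$$

Starting from $S=T$, repeatedly process the last node $v$ of $S$ as follows.

1. If $v$ is not noisy, or if $r(v)<a$, replace $v$ by its parents.
2. If $v$ is noisy and $a\le r(v)<b$, toss an independent coin. With probability $\bar\eta_v$, replace $v$ by its parents. Otherwise delete it.
3. If $v$ is noisy and $r(v)=b$, delete it and call it *cut*.

No node with $r(v)>b$ enters $S$. Each node is processed at most once, and the process ends with $S$ empty. In the first two cases, $v$ has the same table in $Q$ and $Q'$. Applying the three parts of Lemma 1 to the three cases gives

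$$\Delta(T)\le\sum_vc_v+\varepsilon L+\ln(1/\lambda)\,E(\text{number of cut nodes}). \tag{9}$$

A cut node has a directed path to $T$ whose other nodes were all replaced by their parents. Follow this path to its first node in $U_a$. Since $r$ falls by at most one along an arc, this segment has at least $b-a$ arcs, and $r\ge a$ throughout it. Every noisy node of the segment after its initial node was therefore replaced under rule 2.

A given segment $v_0\to\dots\to v_j$ thus arises with probability at most $\bar\eta_{v_1}\cdots\bar\eta_{v_j}$. Sum (7) over $j\ge b-a$ and over $v\in U_a$. By (5) and (8), the last term of (9) is at most $\varepsilon|T|$. Jensen's inequality now gives

$$L'\le\Delta(T)+E_\pi\ln(1/\psi)\le(1+\varepsilon)L+\varepsilon|T|.$$

The argument uses contraction only at tables common to both networks, and the cut nodes are noisy in both. It therefore also applies with $Q$ and $Q'$ exchanged. Hence $\min(L,t\ln2)$ and $\min(L',t\ln2)$ differ by at most $\varepsilon(t+|T|)$, which is (6). Q.E.D.

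Lemma 2 is useful when $|T|=O(t)$, but the findings may have far more parents than that. We reduce their number with the sparsification procedure of Impagliazzo, Paturi, and Zane [13], in the disjoint form of [8]. We repeat their argument because we need a bound that does not depend on the number of variables.

An *atom* assigns a value to a node. A *pattern* is a set of atoms on distinct nodes. It *occurs* when all its atoms hold.

**LEMMA 3.**

Fix $k$, $q$, and $\varepsilon>0$. Suppose that we are given an integer $M\ge1$ and a family of nonempty patterns of size at most $k$. The event that no pattern occurs can be partitioned into at most $Ce^{\varepsilon M}$ cells, in time $Ce^{\varepsilon M}$ times a polynomial in the size of the family. Each cell is of one of two kinds.

- A *short* cell is defined by at most $CM$ patterns, each required either to occur or not to occur.
- In a *crowded* cell, $M$ specified patterns on disjoint sets of nodes all fail to occur.

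Every pattern used is a nonempty subset of a given pattern.

**Proof.** For an integer $A\ge k$, define

$$\theta_0=\beta_0=1,\qquad \beta_j=(1+2\theta_{j-1})\beta_{j-1},\qquad \theta_j=A\beta_j\quad(1\le j\le k).$$

We build a binary tree. Each vertex carries a family of forbidden patterns, from which we always remove proper supersets of other members.

At each vertex, greedily find a maximal subfamily on disjoint sets of nodes. If it has at least $M$ members, stop and declare the vertex crowded. Otherwise, some set of at most $m=qkM$ atoms meets every forbidden pattern.

For a nonempty pattern $H$ and $j\ge1$, consider all forbidden patterns of size $|H|+j$ that contain $H$. They form a *flower* if there are at least $\theta_j$ of them. Its *petals* are obtained by removing $H$ from each. If there is no flower, stop. Otherwise choose one with least $|H|+j$ and, subject to that, least $j$. In one child, forbid $H$. In the other, require $H$ to occur and forbid every petal. The two children partition the event of their parent.

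We claim that, whenever patterns of size $j$ have just been added, each atom lies in at most $2\theta_{j-1}$ forbidden patterns of size $j$. This is immediate for $j=1$. For $j\ge2$, the chosen flower consisted of larger patterns, so each atom previously lay in fewer than $\theta_{j-1}$ patterns of size $j$. Adding $H$ contributes at most one more. Adding petals contributes fewer than $\theta_{j-1}$, since otherwise that atom could be joined to $H$ to give a flower with smaller petals. This proves the claim. Removals preserve the bound.

Consider a path from the root to any vertex that is not crowded. Let $n_j$ be the number of patterns of size $j$ added along it. At most $2\theta_{j-1}m$ of them survive to the end, and each smaller added pattern removes at most $2\theta_{j-1}$ of them. Thus

$$n_j\le2\theta_{j-1}(m+n_1+\dots+n_{j-1}).$$

By induction, $m+n_1+\dots+n_j\le\beta_jm$. The path therefore has at most $\beta_km$ steps. At most $\sum_jn_j/\theta_j\le km/A$ of these steps add petals.

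It follows that the number of vertices that are not crowded is at most

$$(\beta_km+1)\,(eA\beta_k/k)^{km/A}.$$

Since $\beta_k$ is a polynomial in $A$, a sufficiently large constant $A$ makes this at most $Ce^{\varepsilon M}$. Each crowded vertex is the root or a child of one of these vertices.

A leaf that is not crowded has no flower. It has at most $m\sum_{j<k}\theta_j$ forbidden patterns and at most $km/A$ required ones, so it is short. The family never grows in number, and the work at each vertex is polynomial. Q.E.D.

A *prefix* $x$ is an instantiation of $X_1,\dots,X_i$ for some $i$, with $Q(x)>0$. Put $Z(x)=E_Q(\varphi\mid x)$, so that $Z(\emptyset)=Z$.

**LEMMA 4.**

Fix $\varepsilon>0$, and let $t\ge1+w$. For any prefix $x$, we can compute in time $Ce^{\varepsilon t}s^{O(1)}$ a random number that lies within a factor $Ce^{\varepsilon t}$ of $[Z(x)]$ with probability at least $3/4$.

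**Proof.** Conditioning $Q$ on a prefix deletes nodes and rows of tables. Noisy nodes remain noisy, and no $\chi_v$ increases. In the conditioned network, write

$$\varphi=\prod_i\big(1-y_i\mathbf 1\{A_i\text{ occurs}\}\big).$$

There is one pattern $A_i$, possibly empty, for each finding $j$ and each instantiation of its remaining hidden parents. Its strength satisfies $0\le y_i\le1-l_j/u_j$. Put $\varepsilon_1=\varepsilon/4$ and $R=\lceil1/\varepsilon_1\rceil$.

*Thinning.* We first subsample the weak factors, much as in minibatch sampling [23]. Let $y_i^*=\max(y_i,1/R)$. Independently keep factor $i$ with probability $y_i/y_i^*$, and give it strength $y_i^*$ if it is kept. Let $\varphi^*$ be the resulting product, and let $Z^*=E_Q(\varphi^*\mid x)$. Then $EZ^*=Z(x)$.

Take two instantiations $z,z'$. The expected product of their $i$th factors is $1$, $1-y_i$, or $1-2y_i+y_iy_i^*$, according as $A_i$ occurs in neither, one, or both. The last quantity is at most $(1-y_i)^{2-1/R}$. Indeed, it equals $(1-y_i)^2$ when $y_i\ge1/R$, and Bernoulli's inequality applies otherwise. Hence

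$$E\,\varphi^*(z)\varphi^*(z')\le\big(\varphi(z)\varphi(z')\big)^{1-1/(2R)}.$$

Jensen's inequality then gives

$$E(Z^*)^2\le Z(x)^{2-1/R}\le e^{t/R}[Z(x)]^2. \tag{10}$$

Draw $J=\lceil32e^{t/R}\rceil$ independent thinnings. By Chebyshev's inequality, with probability at least $7/8$ the average of the $Z^*$ is within $[Z(x)]/2$ of $Z(x)$. In that case, the average of the $[Z^*]$ is within a factor $4$ of $[Z(x)]$.

The number of kept factors from $F_0$ is a sum of independent indicators, with mean at most $Rq^dt$. By the exponential Markov inequality, it exceeds $(2Rq^d+7)t$ with probability at most $e^{-7t}$. Since $Je^{-7t}\le1/8$, we may return an arbitrary answer if this happens in any thinning. It remains to approximate each $[Z^*]$ when it does not happen.

*Partitioning.* Give each kept factor a *switch*: a new binary root that is on with probability $y_i^*$. Add to $A_i$ the atom stating that its switch is on. Then $Z^*$ is the probability that no extended pattern occurs.

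Apply Lemma 3 to the extended patterns from $F\setminus F_0$, with $k=d+1$ and $M=\lceil Rt/\lambda^d\rceil$. Choose its tolerance so that the number of cells is $G\le Ce^{\varepsilon_1t}$. Intersect each cell with the event that no extended pattern from $F_0$ occurs. The probabilities of the cells now sum to $Z^*$, so

$$\max_{\text{cells}}\,[P(\text{cell})]\le[Z^*]\le G\max_{\text{cells}}\,[P(\text{cell})]. \tag{11}$$

*Crowded cells.* Each of the $M$ disjoint patterns involves at most $d$ noisy nodes, at most one switch, and no other nodes. We can simulate each such node by first tossing an independent coin that, on success, forces the value named in its pattern. The success probability is $\lambda$ for a noisy node and $1/R$ for a switch. The patterns are then forced independently, each with probability at least $\lambda^d/R$. The cell therefore has probability at most $e^{-t}$, and $[P(\text{cell})]=2^{-t}$.

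*Short cells.* Such a cell is defined by $O(t)$ patterns, on a set $T$ of at most $C_1t$ nodes for some constant $C_1$. Apply Lemma 2 to its indicator, with tolerance $\varepsilon_1/(1+C_1)$. Truncation changes $[P(\text{cell})]$ by a factor of at most $e^{\varepsilon_1t}$. By (5), the truncated probability is a sum of products of $O(t)$ tables, each on at most $d+1$ nodes. The Fact, with a sufficiently small tolerance, computes it in time $Ce^{\varepsilon_1t}s^{O(1)}$.

For each thinning, take the largest of the cell estimates, and return the average over the thinnings. By (11), the error factor is at most $4Ge^{\varepsilon_1t}$. The time is at most $Ce^{3\varepsilon_1t}s^{O(1)}$. Q.E.D.

We now use these estimates to guide the simulation. Sinclair and Jerrum [21] showed that coarse estimates at all prefixes suffice for accurate sampling. Liu and Yin [17] apply that principle with superpolynomial error factors. We implement it by the splitting method of Kahn and Harris [14].

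Take the median of $O(t)$ runs of Lemma 4, so that the failure probability is at most $2^{-t}$. Clip the result to the interval from $2^{-t}$ to $1$, and call it $g(x)$. Let $\rho\le Ce^{\varepsilon t}$ be an integer at least twice the error factor in Lemma 4. Failures contribute at most $2^{-t}$ to $Eg(x)$ and at most $1$ to $E(1/g(x))$. Therefore

$$Eg(x)\le\rho\,[Z(x)],\qquad E\frac1{g(x)}\le\frac{\rho}{[Z(x)]}. \tag{12}$$

A *guided trial* begins with one particle at the empty prefix and proceeds in graphical order. For each possible value $a$ of the next node, a particle at $x$ produces

$$\frac{Q(a\mid x)\,g(xa)}{g(x)}$$

particles at $xa$. This number is rounded to an adjacent integer, independently and without bias. Each value $g(x)$ is drawn independently when first needed, and is retained until the trial ends. The *score* of an event $\mathcal E$ is

$$S_{\mathcal E}=g(\emptyset)\sum_{\text{final particles }x}\frac{\varphi(x)\mathbf 1\{x\in\mathcal E\}}{g(x)}. \tag{13}$$

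**LEMMA 5.**

The score has mean $Z\,P(\mathcal E\mid F)$ and variance at most $n\rho^2Z[Z]$. The expected number of particles in a trial is at most $1+2n\rho^2$.

**Proof.** Imagine that all values of $g$ are drawn in advance, and condition on them. By induction, the expected number of particles at $x$ is $Q(x)g(x)/g(\emptyset)$.

Put $Z_{\mathcal E}(x)=E_Q(\varphi\mathbf 1_{\mathcal E}\mid x)\le Z(x)$. The sums

$$g(\emptyset)\sum_{\text{particles }x\text{ of length }i}\frac{Z_{\mathcal E}(x)}{g(x)},\qquad i=0,\dots,n,$$

form a martingale that begins at $Z\,P(\mathcal E\mid F)$ and ends at $S_{\mathcal E}$. The variance of each rounded number is at most its mean. Summing the variances of the increments gives

$$\mathrm{Var}(S_{\mathcal E}\mid g)\le\sum_{i=1}^n\sum_{|x|=i}Q(x)Z(x)^2\,\frac{g(\emptyset)}{g(x)}.$$

The conditional mean does not depend on $g$, so the variance is the expectation of the conditional variance. By independence and (12), each value of $i$ contributes at most $\rho^2[Z]\sum_xQ(x)Z(x)=\rho^2[Z]Z$.

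In the same way, the expected number of particles of each length $i\ge1$ is at most $\rho^2\sum_xQ(x)[Z(x)]/[Z]\le2\rho^2$. Q.E.D.

Suppose that $Z\ge2^{-t}$, and run a batch of

$$N=\lceil256\,n\rho^2/\alpha^2\rceil \tag{14}$$

independent guided trials. Estimate $\mu=P(\mathcal E\mid F)$ by dividing the average score of $\mathcal E$ by the average score of the sure event, with $0/0=0$.

By Chebyshev's inequality, both averages lie within $\alpha Z/4$ of their means with probability at least $7/8$. Their ratio then errs by at most $(\alpha Z/2)/(3Z/4)<\alpha$. Take medians over $O(\ln(2nq/(1-\omega)))$ batches. All marginals are then accurate, except with probability $(1-\omega)/2$.

It remains to choose $t$. If $p'>0$, the a priori choice $t=\lceil1+\log_2(p''/p')\rceil$ satisfies both $t\ge1+w$ and $Z\ge2^{-t}$.

We can also adapt to the unknown $p$. Assume $\varepsilon\le1/24$. Start at $t=\lceil1+w\rceil$ and double $t$ repeatedly. At each stage, use medians to estimate $[Z]$ within a factor $\rho$, with failure probability at most $(1-\omega)e^{-t}/2$. When the estimate exceeds $\rho2^{-t}$, stop doubling and run the batches.

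All of these estimates are accurate, except with probability $(1-\omega)/2$. An accurate estimate causes a stop only if $Z>2^{-t}$, so (1) holds.

Conversely, an accurate estimate must cause a stop once $Z>\rho^22^{-t}$. Since $\rho^22^{-t}\le Ce^{-t/2}$, this condition holds at every stage from some $t_1\le4B+C$ onward. A stage $t>t_1$ is therefore reached with probability at most $e^{-t/2}$.

By Lemmas 4 and 5, the expected work at stage $t$, including any batches, is at most

$$Ce^{6\varepsilon t}\,\alpha^{-2}\ln\frac{2}{1-\omega}\;s^{O(1)}.$$

We sum over the stages and take $\varepsilon=\min(\gamma,1)/24$. This completes the proof of our main result.

**THEOREM 1.**

Fix $q,d,\lambda,\chi$, and $\gamma>0$. Consider any network with at most $q$ values and $d$ parents per node, and any findings with $p>0$, such that every hidden node has effective ancestry at most $\chi$. Without knowledge of $p$, guided logic sampling satisfies (1) in expected time

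$$C\,e^{\gamma B}\,\alpha^{-2}\ln\frac{2}{1-\omega}\;s^{O(1)}, \tag{15}$$

where the exponent of $s$ is an absolute constant. In particular:

(a) The factor $e^{\gamma B}$ may be replaced by $(p''/p')^{\gamma}$, by running the algorithm with $\gamma/2$.

(b) If every hidden parent of a finding is noisy, the factor equals $(p''/p)^{\gamma}$. This holds for any number of findings, including deterministic ones.

When every hidden node is noisy and $\eta_v\le\eta$, Theorem 1 covers the whole range $d\eta<1$. We next show that this range cannot be enlarged without a major advance in satisfiability algorithms. The construction follows von Neumann's method of computing with bundles of unreliable components [22].

**THEOREM 2.**

Fix $d\ge2$ and a rational $\eta$ with $1/d<\eta<1$. There are constants $\lambda,\alpha>0$ for which the following holds. Consider binary networks with at most $d$ parents per node, in which every hidden node is noisy and has $\eta_v\le\eta$. Suppose that, for every $\gamma>0$, criterion (1) can be met on these networks with $\omega=0.9$ in expected time $(1/p')^\gamma s^{O(1)}$. Then, for every $\gamma>0$, satisfiability of Boolean circuits with $k$ inputs and size $m$ can be decided in randomized time $2^{\gamma k}m^{O(1)}$.

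**Proof.** By De Morgan's laws, we may assume that the circuit applies two-input AND and OR gates to literals.

The function $f(x)=\eta(1-(1-x)^d)$ is increasing and strictly concave on the unit interval, with $f(0)=0$, $f'(0)>1$, and $f(1)<1$. Its iterates from any positive point therefore converge to a fixed point $2a$, where $0<2a\le\eta$. Choose $r$ so that the $r$th iterate of $f$ at $\eta^3a^4$ exceeds $a$. Then choose $0<b\le a/8$ with $4d^rb^2<b$.

Represent each wire by a *bundle* of $W$ nodes, whose *density* is their fraction of ones. Density at least $a$ means true, and density at most $b$ means false. Each bundle node equals 1 with probability $\eta$ when a specified condition on its parents holds, and with probability $\lambda$ otherwise. The circuit inputs are fair roots. In the bundle of a literal, the condition is that the literal holds.

A gate consists of $r+2$ further bundles. We wire them by choosing each parent independently and uniformly from the indicated bundle.

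1. A node of the first bundle takes the AND or OR, as the gate requires, of one node from each input bundle.
2. A node of the second takes the AND of two nodes of the first.
3. A node of each later bundle takes the OR of $d$ nodes of the preceding one.

With $\lambda=0$ and no fluctuations, densities would follow the ideal maps $\eta xy$ or $\eta(x+y-xy)$, then $\eta x^2$, and then $f$. After two bundles, a true gate would have density at least $\eta^3a^4$, and a false gate at most $4b^2$. Since $f(x)\le dx$, the final densities would be strictly above $a$ and strictly below $b$, respectively.

By uniform continuity, there is a constant $0<\zeta\le b$ such that every gate is correct whenever each bundle's density is within $\zeta$ of its ideal map applied to the actual input densities. For literal bundles, the ideal densities are $\eta$ and $0$. Call any larger deviation a *fault*.

Fix a positive rational $\lambda\le\min(\zeta/2,1-\eta)$. All hidden nodes are then noisy. Also $\eta_v\le\eta$, because $\eta_v$ is at most the largest total-variation distance between two rows of the table [19, Theorem 1].

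Let $\Lambda_0=\lceil4(k+3)/a\rceil$, and require $W\ge2\Lambda_0$. Give each node of the output bundle an observed child. Its likelihood is $1$ if that node is 1, and $1-\Lambda_0/W$ otherwise. If $y$ is the output density, the total likelihood is $e^{-\Lambda(1-y)}$, where $\Lambda_0\le\Lambda\le2\Lambda_0$. In particular, $p'=e^{-\Lambda}$.

Averaged over the wiring, the nodes of a bundle are independent given the earlier nodes. Their mean is within $\lambda$ of the ideal value. By Hoeffding's inequality, each bundle is faulty with probability at most $2e^{-\zeta^2W/2}$.

Choose $W=O(k+\ln m)$ sufficiently large. By a union bound and Markov's inequality, with probability at least $0.99$ over the wiring, the prior probability of any fault is at most $(a/8)2^{-k}e^{-\Lambda}$. Fix such a wiring. Since $p\ge e^{-\Lambda}$, the posterior probability of a fault is at most $a/8$.

If the circuit is unsatisfiable, then $E(y\mid F)\le b+a/8\le a/4$. If it is satisfiable, then $y\ge a$ has prior probability at least $2^{-k-1}$. In that case

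$$P(y\le3a/4\mid F)\le2^{k+1}e^{-\Lambda a/4}\le1/3,$$

and so $E(y\mid F)\ge a/2$.

The quantity $E(y\mid F)$ is an average of posterior marginals. Estimates with $\alpha=a/10$ therefore distinguish the two cases. The network has polynomial size, and $1/p'=2^{O(k)}$. Q.E.D.

No algorithm with the running time in this conclusion is known, even for CNF formulas of unrestricted width. The refutations of the Exponential Time Hypothesis do not supply one [15].

## 3.0 Discussion

For networks of bounded effective ancestry, we have replaced the factor $1/p'$ in the theorem of Chavez and Cooper by an arbitrarily small power of $p''/p'$. When the hidden nodes are noisy, we have likewise replaced the factor $p''/p$ of likelihood weighting by an arbitrarily small power of itself. For example, suppose that there are $m$ findings with likelihoods bounded away from zero. The earlier simulation bounds are exponential in $m$, whereas ours is $2^{\gamma m}$ times a polynomial for every $\gamma>0$, however many ancestors the findings have.

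Contraction of relative entropy has been used in inference before. Boyen and Koller [2] use it to control the error of approximate filtering, in expectation over the observations. Lemma 2 instead applies to each individual set of findings, however improbable. It also reaches the quadratic condition $d(1-2\lambda)^2<1$ for binary nodes, whereas a direct coupling argument would require $d(1-2\lambda)<1$.

The result has three limitations. First, unlike the analysis in [4], it changes the sampling protocol and restricts the network, although Theorem 2 gives evidence that a restriction is necessary. Second, the constant in (15) grows very rapidly with $\chi$ and $1/\gamma$, so we make no claim of practical speed. Third, the running time rests on the recent algorithm of [11], which enters only in the evaluation of short cells in Lemma 4. We leave open the critical case $d\eta=1$, and whether the term $w$ can be removed from (4) for all networks of bounded effective ancestry.

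## 4.0 References

1. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925-939, 1976.

2. X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 1998.

3. J. Cardinal, J. Nummenpalo, and E. Welzl. Solving and sampling with many solutions: Satisfiability and other hard problems. arXiv:1708.01122, 2017.

4. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. arXiv:1304.1097.

5. G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393-405, 1990.

6. P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60:141-153, 1993.

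7. P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 93:1-27, 1997.

8. H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10(4), 2014.

9. W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45:2367-2373, 1999.

10. R. Fung and K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. In *Proceedings of the Fifth Workshop on Uncertainty in Artificial Intelligence*, 1989.

11. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

12. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988, pages 149-163.

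13. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512-530, 2001.

14. H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12:27-30, 1951.

15. M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

16. S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50:157-224, 1988.

17. J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

18. A. Moitra. Approximate counting, the Lovász local lemma and inference in graphical models. arXiv:1610.04317, 2016.

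19. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

20. R. D. Shachter and M. A. Peot. Simulation approaches to general probabilistic inference on belief networks. In *Proceedings of the Fifth Workshop on Uncertainty in Artificial Intelligence*, 1989.

21. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93-133, 1989.

22. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956, pages 43-98.

23. R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In *Advances in Neural Information Processing Systems 32*, 2019.
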